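# When Does Replaying a User Log Generalize? A Sharp Threshold for Game-Theoretic Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Game-theoretic machine learning (GTML) scores a mechanism by replaying one log of users through a Markov model of the agents. Its existing guarantee assumes continuity and makes nearby mechanisms share a simulated trajectory. We ask whether learning still generalizes when every mechanism keeps its own replay and the simulation noise is averaged out. The answer depends on the product of the number $k$ of signals and the geometric rate $\rho$ at which the agents forget their past. For $T$ users, $S$ behavior profiles and a mechanism space of dimension $d$, the worst-case generalization error has order
$$\sqrt{\frac{d\log T}{T}}+\mathbf 1\{k\rho>1\}\min\Big\{1,\frac{d\log S}{T}\Big\}.$$
The upper bound needs no continuity. The matching lower bound holds when $T$ is at least polynomial in $d$ and the mixing prefactor is a large enough constant. Thus replay generalizes uniformly over behavior spaces exactly when $k\rho\le1$. We also exhibit a one-bidder auction in which the optimal revenue tends to $1/4$ while the revenue of the learned reserve price tends to zero.

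## 1 Introduction

A search engine that wants to try a new auction on last month's queries cannot reuse last month's bids, because advertisers would have reacted to the new auction. GTML (He et al. 2013) therefore fits a Markov model of how agents respond to the platform's signals. It feeds the logged users, in order, to each candidate mechanism and to the simulated agents, and keeps the mechanism that scores best.

Every candidate thus generates its own dependent sample, and all the samples come from one log. An optimizer might exploit this by finding a mechanism under which this particular order of users drives the agents into profitable but very unlikely behavior. Can a simple class of mechanisms do so, even when each of them makes the agents mix rapidly? Three groups of earlier results bear on the question.

- Some make many hypotheses share one dependent sample (Yu 1994; Adams and Nobel 2010). The closest work, Li et al. (2015), reduces GTML to this case through δ-sample sharing and a Lipschitz assumption. It also observes that independent simulations of infinitely many mechanisms can fail. That failure comes from simulation noise, which can be averaged out.
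- Some evaluate policies on many independent trajectories (Kearns, Mansour, and Ng 1999; Ng and Jordan 2000; Xie, Ma, and Xin 2024), or estimate Bellman operators from exogenous samples (Pla et al. 2026). These guarantees do not apply to a single pass through a single log.
- Some cover a VC class by sequential predictors (Wu et al. 2022), or assume that the data have bounded conditional densities (Haghtalab, Roughgarden, and Shetty 2021; Block, Rakhlin, and Shetty 2024). A union bound over a cover valid at all behaviors leaves a power of $\log S$ under the square root, and mixing alone gives no density bound.

We determine the error of replay up to constant factors. First, we prove a uniform convergence bound in which the behavior space plays no role if $k\rho\le1$, and otherwise contributes only an additive $d\log S/T$. Second, we show that both terms are attained. The extra $\log T$, absent from i.i.d. learning, is needed even with two behaviors that mix in one step. Third, we apply the results to sponsored search. There the bound of Li et al. requires $T$ at least linear in $S$, and ours requires $T$ logarithmic in $S$. Their analysis allows algebraic mixing, whereas we assume geometric mixing.

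To our knowledge, neither the threshold nor the matching rate was known.

## 2 GTML Framework

Table 1 collects the notation.

### 2.1 Mechanisms and Signals

Users $u_1,u_2,\dots$ are i.i.d. with law $\mu$ on $\mathcal U$. We take $\mathcal U$ countable only to avoid questions of measurability. The behavior space $\mathcal B$ and signal space $\mathcal H$ are finite, and $k=|\mathcal H|\ge2$. At behavior $b$ and user $u$, a mechanism $a\in\mathcal A$ sends the signal $sig(a,b,u)$ and incurs the loss $L(a,b,u)\in[-1,0]$.

**Definition 2.1.** The mechanism space has *dimension* $d$, a positive integer, if for every $n\ge1$ and all triples $(b_i,u_i,z_i)\in\mathcal B\times\mathcal U\times\mathbb R$, the vector
$$\big(sig(a,b_i,u_i),\ \mathbf 1\{L(a,b_i,u_i)\ge z_i\}\big)_{i\le n}$$
takes at most $(3n)^d$ values as $a$ varies.

If the signal functions have Natarajan dimension $d_1$ and the losses have pseudo-dimension $d_2$, the lemmas of Natarajan and Sauer give $d=O(1+d_1\log k+d_2)$.

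### 2.2 Markov Agent Behavior Model

The agents start at a fixed $b_1=b_\circ$. After the signal $h_t=sig(a,b_t,u_t)$, they draw $b_{t+1}$ from $M_{h_t}(b_t,\cdot)$. Under mechanism $a$ their behavior is a Markov chain with kernel $P_a(b,\cdot)=E_uM_{sig(a,b,u)}(b,\cdot)$.

For $C\ge1$ and $0<\rho<1$, we call the system *$(C,\rho)$-mixing* if
$$\|P_a^t(b,\cdot)-P_a^t(b',\cdot)\|_{TV}\le C\rho^t\qquad\text{for all }a,b,b',t.\tag{1}$$
Each $P_a$ then has a unique stationary law $\pi_a$. The risk of $a$ is $\mathcal R(a)=E_{\pi_a\otimes\mu}L(a,b,u)$.

### 2.3 Empirical Risk Minimization by Replay

Given the log $\mathbf u=(u_1,\dots,u_T)$, the *replay risk* is
$$\mathcal R_T(a)=E\Big[\frac1T\sum_{t=1}^TL(a,b_t,u_t)\ \Big|\ \mathbf u\Big].$$
The expectation removes only the agents' own randomness, and it can be computed by propagating the law of $b_t$ along the log. For deterministic agents, $\mathcal R_T$ is exactly the GTML empirical risk without sample sharing.

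Replay ERM returns any $\hat a$ with $\mathcal R_T(\hat a)\le\inf_a\mathcal R_T(a)+1/T$.

## 3 Generalization Analysis for Replay

The generalization error is $\mathrm{err}=\mathcal R(\hat a)-\inf_a\mathcal R(a)$. As usual,
$$E[\mathrm{err}]\le2\Delta_T+1/T,\qquad \Delta_T=E\sup_a|\mathcal R_T(a)-\mathcal R(a)|.$$
All proofs are in the supplemental materials.

### 3.1 Error Bound for Mechanism Learning

**Theorem 3.1.** For every $(C,\rho)$-mixing system of dimension $d$ and every $T\ge2$,
$$\Delta_T\le c\left(\sqrt{\frac{d\log T}{T}}+\mathbf 1\{k\rho>1\}\,\frac{d\log|\mathcal B|}{T}\right),$$
where $c$ depends only on $k,C,\rho$.

The proof shows that a form of sample sharing occurs by itself. Every replay follows one of $T^{O(d)}$ fixed mechanisms, except during $O(d)$ excursions. The excursions last $O(d\log T)$ steps in total if $k\rho\le1$, and $O(d\log(|\mathcal B|T))$ steps in general.

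*Remark 1*: The intuition for the threshold is as follows. Under a fixed mechanism, an excursion survives $t$ steps with probability about $\rho^t$ at most. The optimizer has up to $k^t$ signal sequences with which to sustain it. A similar comparison of rates underlies the data-rate theorem of control (Tatikonda and Mitter 2004).

*Remark 2*: The critical case $k\rho=1$ needs a further saving. It comes from $\bar M=k^{-1}\sum_hM_h$, the kernel of agents who receive uniformly random signals. If $\bar M$ satisfies (1) with constants $(\bar C,\bar\rho)$, our proof removes the $\log|\mathcal B|$ term whenever $k\rho\bar\rho<1$, with $c$ depending also on $\bar C,\bar\rho$. Assumption (1) always supplies some $\bar\rho<1$ that depends only on $k,C,\rho$.

### 3.2 Lower Bounds for Mechanism Learning

Both constructions below have deterministic agents, so no way of sharing simulation randomness can help.

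**Theorem 3.2.** There is an absolute $c>0$ such that, for all large $T$ and all $d\le T^{1/8}$, some system of dimension $d$ has the following properties. It has two behaviors and uses two signals, every $P_a(b,\cdot)$ is uniform, and
$$P\big(\mathrm{err}\ge c\sqrt{d\log T/T}\big)\ge1/4 .$$

**Theorem 3.3.** Let $k\rho>1$. There are $C_0,c>0$, depending only on $k,\rho$, such that the following holds whenever $T\ge(2d)^{C_0}$ and $\log S\ge T^{1/4}$. Some $(C_0,\rho)$-mixing system of dimension $d$, with $k$ signals and at most $S$ behaviors, satisfies
$$P\big(\mathrm{err}\ge c\min\{1,d\log S/T\}\big)\ge1/2 .$$

When $\log S<T^{1/4}$, Theorem 3.2 already gives a larger lower bound than $d\log S/T$, up to a constant. The three theorems therefore combine as follows.

**Theorem 3.4.** For all $k\ge2$ and $\rho\in(0,1)$ there is $C_0$ with the following property. Let $C\ge C_0$, $S\ge2$ and $T\ge(2d)^{C_0}$. Over $(C,\rho)$-mixing systems of dimension $d$ with $k$ signals and at most $S$ behaviors,
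$$\sup E[\mathrm{err}]\ \asymp\ \sqrt{\frac{d\log T}{T}}+\mathbf 1\{k\rho>1\}\min\Big\{1,\frac{d\log S}{T}\Big\},$$
with constants depending only on $k,C,\rho$. In particular, the worst-case error over all finite behavior spaces tends to zero for every $C$ and $d$ if and only if $k\rho\le1$.

*Remark 3*: These lower bounds concern replay ERM. They do not restrict learners that restart the agents or resample the log.

### 3.3 The Total Error Bound

In GTML the model $M$ is an estimate of a true model $M^*$. Let $\mathcal R^*(a)$ be the risk under a stationary law of the true chain, and put $\|M-M^*\|_\infty=\max_{h,b}\|M_h(b,\cdot)-M^*_h(b,\cdot)\|_1$. The error decomposition of Li et al. carries over.

**Corollary 3.5.** Suppose that $M$ is learned independently of the log and satisfies (1). Conditionally on $M$,
$$E\,\mathcal R^*(\hat a)-\inf_a\mathcal R^*(a)\le\frac{2C}{1-\rho}\|M-M^*\|_\infty+2\Delta_T+\frac1T,$$
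where $\Delta_T$ is bounded by Theorem 3.1.

### 3.4 Application to Sponsored Search Auctions

Consider a two-slot GSP auction with query-dependent reserve price $a(q)$. A user consists of a query $q$ and clicks $c_1,c_2\in\{0,1\}$. The top bids on the query are $\frac12\ge b^{(1)}\ge b^{(2)}\ge b^{(3)}\ge0$, and
$$-L(a,b,u)=\sum_{i=1}^2c_i\max\{b^{(i+1)},a(q)\}\,\mathbf 1\{b^{(i)}\ge a(q)\}.$$
Suppose that signals depend on $a$ only through comparisons of $a(q)$ with these three bids, as reports of positions and clicks do.

**Corollary 3.6.** If this system is $(C,\rho)$-mixing and the reserve functions have pseudo-dimension at most $D\ge1$, then Theorem 3.1 holds with $d=3D$. Hence
$$T=O\big(D\epsilon^{-2}\log(2D/\epsilon)+D\epsilon^{-1}\log|\mathcal B|\big)$$
users suffice for $E[\mathrm{err}]\le\epsilon\le1$.

Some dependence on $|\mathcal B|$ is necessary even for a single reserve price $a\in(0,1]$. Take one advertiser whose ad is always clicked when shown, so that revenue is $a\mathbf 1\{b\ge a\}$. The query type $u$ is a fair bit. The signal reports $u$ and whether the ad was shown.

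The advertiser runs a binary search with resets. Her bid is the midpoint of a dyadic subinterval of $(0,1]$ of depth less than $T$, starting from $1/2$.

- If the ad is shown and $u=0$, she moves to the left half of the interval.
- If it is not shown and $u=1$, she moves to the right half.
- Otherwise, and always at depth $T-1$, she resets to $1/2$.

Here $k=4$ and $|\mathcal B|=2^T-1$.

**Theorem 3.7.** This system is $(1,\frac12)$-mixing, and the true revenue of price $a$ is $a(1-a)+O(2^{-T})$. As $T\to\infty$, the price learned by replay ERM tends to $1$ in probability, so its true revenue tends to $0$.

## 4 Conclusion and Future Work

Replay needs neither sample sharing nor continuity, but it can overfit the order of the log. For classes of fixed dimension, this is uniformly harmless exactly when $k\rho\le1$. Above the threshold, the learner needs many more users than it takes bits to describe a behavior profile. We have not optimized the dependence of the constants on $k,C,\rho$, and their behavior as $k\rho\downarrow1$ remains open.

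| Notation | Meaning |
|---|---|
| $T,\ k,\ d$ | log length, number of signals, dimension |
| $M_h,\ P_a,\ \bar M$ | kernels under signal $h$, mechanism $a$, and uniform signals |
| $C,\ \rho$ | mixing constants in (1) |
| $\mathcal R,\ \mathcal R_T,\ \Delta_T$ | risk, replay risk, expected uniform deviation |

*Table 1: Notations*

# Supplemental Materials

## A Proof of Theorem 3.1

Implied constants depend only on $k,C,\rho$. Since $\Delta_T\le1$, we may assume that $T$ is large and $d\log T\le T$.

### A.1 Standard tools

Put $f_a(b,u)=(sig(a,b,u),\lfloor TL(a,b,u)\rfloor)$. The second coordinate is determined by $T$ comparisons, so the functions $f_a$ have at most $(3nT)^d$ restrictions to any $n$ pairs $(b,u)$. Mechanisms $a$ and $g$ *disagree* at a pair if $f_a\ne f_g$ there. Where they agree, their signals coincide and their losses differ by at most $1/T$.

The first lemma is Dudley's (1978) packing argument. The second adapts the large ghost sample of Komlós, Pach, and Woeginger (1992).

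**Lemma A.1.** For any law on $\mathcal B\times\mathcal U$ and any $\eta\in(0,1]$, there is $G\subseteq\mathcal A$ with $|G|\le(24dT/\eta)^{2d}$ such that each $a$ disagrees with some $g\in G$ with probability at most $\eta$.

*Proof.* Suppose $N\ge2$ mechanisms pairwise disagree with probability above $\eta$. With positive probability, $n=\lceil2\log N/\eta\rceil$ random points distinguish all of them. Since $n\le4\log N/\eta\le8dN^{1/(2d)}/\eta$, we get $N\le(3nT)^d\le(24dT/\eta)^d\sqrt N$. Take a maximal such family. ∎

**Lemma A.2.** Let $X_1,\dots,X_r$ be independent, and let $\theta\in(0,1]$. For each $a$ in a subclass $\mathcal A'$, let $E_j(a)$ be sets with $P(X_j\in E_j(a))\le\theta$. Suppose that for each $j$ and $x$, the values of $f_a$ at some $w$ pairs, chosen independently of $a$, determine whether $x\in E_j(a)$. Then
$$P\big(\exists a\in\mathcal A'\ \forall j:\ X_j\in E_j(a)\big)\le(3wrT/\theta)^d(6\theta)^r.$$

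*Proof.* Let $p$ be this probability and $N=\lfloor1/\theta\rfloor\ge1/(2\theta)$. Draw independent copies $X_{j,1},\dots,X_{j,N}$ of each $X_j$. Call $(i_1,\dots,i_r)$ *isolated* if for some $a\in\mathcal A'$ we have $X_{j,i}\in E_j(a)$ exactly when $i=i_j$.

At most $(3wrNT)^d$ tuples are isolated. By symmetry, $(1,\dots,1)$ is isolated with probability at most $(3wrNT)^dN^{-r}$. On the other hand, condition on the first copies and fix a witness $a$ if one exists. All other copies miss their sets with probability at least $(1-\theta)^{(N-1)r}\ge e^{-r}$. Thus $pe^{-r}\le(3wrNT)^dN^{-r}$, and $2e<6$. ∎

We also need the Poisson equation. Let $\ell_a(b)=E_uL(a,b,u)$, $\tau=C/(1-\rho)$ and $v_a=\sum_{t\ge0}(P_a^t\ell_a-\mathcal R(a))$. By (1),
$$|v_a|\le\tau,\qquad v_a-P_av_a=\ell_a-\mathcal R(a),\qquad|E\mathcal R_T(a)-\mathcal R(a)|\le\tau/T.\tag{2}$$

### A.2 Fresh and stale blocks

Entrywise, $M_h\le k\bar M$ and $P_a\le k\bar M$. Choose $n_0$ with $C\rho^{n_0}\le1/2$. Any two rows of $P_a^{n_0}$ share mass at least $1/2$, so any two rows of $\bar M^{n_0}$ share mass at least $k^{-n_0}/2$. Hence $\bar M$ satisfies (1) with
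$$\bar C=2,\qquad\bar\rho=(1-k^{-n_0}/2)^{1/n_0}<1.$$
Any other valid pair $(\bar C,\bar\rho)$ may be used below, which gives Remark 2.

Write $\Lambda=(k/\rho)^m$ and $\beta=\Lambda^{-1}+\bar C\bar\rho^m$. Choose an integer $m\ge2$, with $m=O(\log T)$, such that
$$2C\rho^m\le T^{-3}\qquad\text{and, if }k\rho\bar\rho<1,\qquad12C(k\rho)^m\beta\le T^{-3}.\tag{3}$$
This is possible because $(k\rho)^m\beta=\rho^{2m}+\bar C(k\rho\bar\rho)^m$.

Divide time into $\lfloor T/m\rfloor$ blocks of $m$ steps, leaving fewer than $m$ steps over. The *path* of a block consists of its $m$ signals and $m+1$ behaviors, including both endpoints.

Let $\nu=\bar M^m(b_\circ,\cdot)$ and
$$Z_x=\{y:\bar M^m(x,y)>\Lambda\nu(y)\}.$$
A block from $x$ to $y$ is *stale* if $y\in Z_x$, and *fresh* otherwise. This notion does not depend on the mechanism. We have $\nu(Z_x)\le1/\Lambda$, and therefore $P_a^m(b_\circ,Z_x)\le k^m/\Lambda=\rho^m$. Changing the starting point from $b_\circ$ to $x$ gives
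$$P_a^m(x,Z_x)\le2C\rho^m,\qquad\bar M^m(x,Z_x)\le\beta.\tag{4}$$

Let $Q_{a,\mathbf u}$ be the law of the replay of $a$ given the log. For an event $\mathcal E$, which may depend on the mechanism, the log and the path, define
$$P^*(\mathcal E)=E_{\mathbf u}\sup_aQ_{a,\mathbf u}(\mathcal E).$$
This functional is monotone and subadditive.

### A.3 Scripts

Set $\Gamma=k^{2m}\Lambda$ and $\theta_1=1/(6\Gamma T^3)$. Choose $m'=O(\log T)$ with $C\rho^{m'}\le\theta_1/(2m)$. Let $\lambda$ be the average of the laws $\bar M^i(b_\circ,\cdot)$ over $0\le i<2m+m'$. Apply Lemma A.1 to $\lambda\otimes\mu$ with
$$\eta=\frac{\theta_1}{2m(2m+m')k^{m'}}.$$
Since $\Gamma$ and $1/\eta$ are $T^{O(1)}$, this gives $|G|\le T^{O(d)}$. Fix a representative $g(a)\in G$ for each $a$. It does not depend on the log.

We describe a replay by its departures from $g=g(a)$, in the spirit of the error patterns of Ben-David, Pál, and Shalev-Shwartz (2009). Label its blocks from left to right, repeating the following cycle until the blocks run out.

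- Label blocks **F** (follow) as long as $a$ and $g$ agree at every $(b_t,u_t)$ in them.
- Label the first block containing a disagreement **D** (depart).
- Label the consecutive stale blocks after it, if any, **W** (wait).
- Label the next block, which is fresh, **R** (return).

The *script* $\sigma$ consists of $g$ and the labels. Write $r$ for the number of D-blocks and $s$ for the number of W-blocks. The positions of the D- and R-blocks determine the labels, so at most $|G|T^{2r}$ scripts have a given $r$.

The *record* lists the paths of the F-, D- and W-blocks. The *short record* omits the W-blocks.

For each fixed $\sigma$, define a reference process started at $b_\circ$. In F-blocks it uses the signals $sig(g,b_t,u_t)$. In D- and W-blocks it uses independent uniform signals. It skips each R-block and restarts from an independent draw from $\nu$. Let $\tilde P_\sigma$ be the joint law of the log and this process, with no conditioning on agreement or staleness.

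**Lemma A.3.** If $\mathcal E$ depends on the log and the record but not on $a$, then
$$P^*(\text{script}=\sigma,\ \mathcal E)\le\Gamma^rk^{ms}\,\tilde P_\sigma(\mathcal E).$$
If $\mathcal E$ depends only on the log and the short record, the factor $k^{ms}$ can be omitted.

*Proof.* Fix the log and a mechanism $a$ with $g(a)=g$. Factor the probability of a replay with script $\sigma$ over its blocks. An F-block contributes the same factor as in the reference process. A D- or W-block contributes at most $k^m$ times its reference factor. An R-block from $x$ to $y$, summed over its interior, contributes at most
$$k^m\bar M^m(x,y)\le k^m\Lambda\nu(y),$$
because it is fresh. There are at most $r$ R-blocks, so each record has at most $\Gamma^rk^{ms}$ times its reference probability.

The bound for an R-block does not depend on $x$. For the short record we can therefore sum out the W-blocks, which contribute at most $1$.

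In both cases the resulting bound does not depend on $a$. Sum over the records in $\mathcal E$, take the supremum over $a$, and average over the log. ∎

### A.4 Excursions are few

**Lemma A.4.** There is $r_0=O(d)$ with $P^*(r>r_0)\le1/T$.

*Proof.* Fix $\sigma$ with $r\ge1$. Let $X_j$ list the pairs $(b_t,u_t)$ of the $j$th D-block. Under $\tilde P_\sigma$ the $X_j$ are independent, since a restart separates any two.

For $t$ in a D-block, $b_t$ is independent of $u_t$. Its law is $\lambda_0P_g^i\bar M^{i'}$ for some $\lambda_0\in\{\delta_{b_\circ},\nu\}$, $i\ge0$ and $0\le i'<m$. If $i\le m'$, this law is at most $k^{m'}(2m+m')\lambda$. If $i>m'$, replacing $i$ by $m'$ changes it by at most $C\rho^{m'}$ in total variation. So a fixed $a$ with $g(a)=g$ disagrees with $g$ somewhere in $X_j$ with probability at most
$$m\big(C\rho^{m'}+k^{m'}(2m+m')\eta\big)\le\theta_1.$$

If the script is $\sigma$, then some such mechanism disagrees with $g$ in every D-block. This event depends only on the log and the short record. Lemmas A.2 and A.3, with $mr\le T$, give
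$$P^*(r>r_0)\le\sum_{r>r_0}|G|T^{2r}\,\Gamma^r(3T^2/\theta_1)^d(6\theta_1)^r\le T^{O(d)}\sum_{r>r_0}T^{-r}.$$
Take $r_0$ to be a large multiple of $d$. ∎

In particular,
$$\sum_{\sigma:\ r\le r_0}\Gamma^r\le T^{O(d)}.\tag{5}$$

### A.5 Excursions are short

**Lemma A.5.** If $k\rho\bar\rho<1$, and in particular if $k\rho\le1$, there is $s_0=O(d)$ with $P^*(r\le r_0,\ s>s_0)\le2/T$.

*Proof.* For a block path $\omega$, let
$$M(\omega)=\prod_tM_{h_t}(b_t,b_{t+1}),\qquad p_a(\omega)=\prod_t\mu\{u:sig(a,b_t,u)=h_t\}.$$
Given its starting behavior $x$, the path has probability $p_a(\omega)M(\omega)$ with random users. With any fixed log, it has probability at most $M(\omega)$.

Put $\theta_2=2C\rho^mT^2\le1$. By (4),
$$\sum_{\substack{\omega\text{ stale, from }x\\p_a(\omega)>\theta_2}}M(\omega)\le\frac{P_a^m(x,Z_x)}{\theta_2}\le T^{-2}.$$
Thus, outside an event with $P^*\le1/T$, every stale block in the replay of $a$ has $p_a(\omega)\le\theta_2$.

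Fix $\sigma$ with $s\ge1$. Let $\mathcal E$ be the event that both of the following hold:

1. All W-blocks are stale.
2. Some mechanism $a'$ satisfies, in every W-block, $p_{a'}(\omega)\le\theta_2$ and $sig(a',b_t,u_t)=h_t$ at all steps.

Outside the exceptional event, a replay with script $\sigma$ belongs to $\mathcal E$.

Under $\tilde P_\sigma$, condition 1 has probability at most $\beta^s$, by (4) and the Markov property. Moreover, the users in the W-blocks are independent of the entire record. Condition on the record and apply Lemma A.2 to these $s$ blocks of users, taking $\mathcal A'$ to be the mechanisms with $p_{a'}(\omega)\le\theta_2$ in every W-block. This gives
$$\tilde P_\sigma(\mathcal E)\le\beta^s(3T^2/\theta_2)^d(6\theta_2)^s.$$
By (3),
$$k^m\cdot6\theta_2\beta=12CT^2(k\rho)^m\beta\le1/T.$$
Also $1/\theta_2\le T^{O(1)}$. By Lemma A.3 and (5), the scripts with $r\le r_0$ and $s>s_0$ contribute at most $T^{O(d)-s_0}$ in total. Take $s_0$ to be a large multiple of $d$. ∎

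**Lemma A.6.** For every $\rho<1$, there is $s_0=O(d+d\log|\mathcal B|/\log T)$ with $P^*(s>s_0)\le1/T$.

*Proof.* Put $\theta_3=1/(6k^mT^2)$. Apply Lemma A.1 to $\mathrm{Unif}(\mathcal B)\otimes\mu$ with radius $\theta_3/(m|\mathcal B|)$. This gives representatives $g'(a)$ from a set of size $(|\mathcal B|T)^{O(d)}$.

Let $I$ be the set of blocks containing a user $u_t$ such that $a$ and $g'(a)$ disagree at $(b,u_t)$ for some $b\in\mathcal B$. For fixed $a$, each block lies in $I$ with probability at most $\theta_3$. Let $J$ be the set of stale blocks outside $I$. Then $s\le|I|+|J|$.

Fix values $(g',I,J)$. Consider the process that uses uniform signals in $I$ and the signals of $g'$ elsewhere. For every log, the supremum over $a$ of the replay probability of these values is at most the product of three factors:

- the constant $k^{m|I|}$;
- the indicator that some $a$ with $g'(a)=g'$ has a disagreement as above in every block of $I$;
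- the conditional probability, given the log, that the new process is stale in every block of $J$.

The second factor depends only on the users in $I$, and the third only on the other users. By Lemma A.2 with $w=m|\mathcal B|$, and by (3) and (4), the expected product is at most
$$k^{m|I|}(3|\mathcal B|T^2/\theta_3)^d(6\theta_3)^{|I|}(2C\rho^m)^{|J|}\le(|\mathcal B|T)^{O(d)}\,T^{-2(|I|+|J|)}.$$
There are at most $T/2$ blocks, so at most $T^j$ pairs have $|I|+|J|=j$. Summing gives $P^*(s>s_0)\le(|\mathcal B|T)^{O(d)}T^{-s_0}$. ∎

### A.6 Completion of the proof

For a script $\sigma$, define
$$Y_\sigma=\sum_{t\text{ in F-blocks}}\big[L(g,b_t,u_t)-\mathcal R(g)+v_g(b_{t+1})-v_g(b_t)\big].$$
It depends only on the log and the short record. By (2), its terms are martingale differences under $\tilde P_\sigma$, bounded by $3\tau$. Azuma's inequality gives $\tilde P_\sigma(|Y_\sigma|>y)\le2e^{-y^2/(18\tau^2T)}$. By Lemma A.3 and (5), some $y=O(\sqrt{dT\log T})$ satisfies
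$$P^*(r\le r_0,\ |Y_{\text{script}}|>y)\le1/T.$$

Take $s_0$ from Lemma A.5 if $k\rho\le1$, and from Lemma A.6 otherwise. The F-blocks form at most $r+1$ intervals, and at most $m(2r+s+1)$ steps lie outside them. On each interval the terms in $v_g$ telescope. So, outside an event with $P^*\le4/T$,
$$\Big|\sum_{t=1}^T\big(L(a,b_t,u_t)-\mathcal R(g(a))\big)\Big|\le y+2\tau(r_0+1)+1+m(2r_0+s_0+1).$$
Divide by $T$ and average over the replay. Since $d\log T\le T$, we obtain
$$E\sup_a|\mathcal R_T(a)-\mathcal R(g(a))|\le\epsilon,$$
where $\epsilon$ has the order claimed in the theorem.

For each fixed $a$, this and (2) imply $|\mathcal R(a)-\mathcal R(g(a))|\le\epsilon+\tau/T$. Therefore $\Delta_T\le2\epsilon+\tau/T$. ∎

## B Proof of Theorem 3.2

The construction is a variant of the noise-sensitive switch random walk studied by Prigent and Roberts (2020).

We use Sudakov minoration for Bernoulli processes (Talagrand 1993). If $n$ vectors $x^i\in[-1,1]^T$ have pairwise Euclidean distances at least $\gamma$, and $y$ is a vector of independent fair signs, then
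$$E\max_i\langle y,x^i\rangle\ge c_1\min\{\gamma\sqrt{\log n},\gamma^2\}$$
for an absolute $c_1>0$.

**Construction.** Let $N=\lfloor T^{1/8}\rfloor$ and $\mathcal B=\{\pm1\}$. A user $u=(i,j,z,y)$ is uniform on $[d]\times[N]\times\{\pm1\}^2$. Mechanism $a\in[N]^d$ sends $-z$ if $a_i=j$, and $z$ otherwise. The agents update by $b_{t+1}=h_tb_t$, and the loss is $-(1+by)/2$.

Every $P_a(b,\cdot)$ is uniform and every risk is $-1/2$. Writing $b^a=(b_t^a)_{t\le T}$ for the replay of $a$, we have
$$\mathcal R_T(a)=-\frac12-\frac{\langle y,b^a\rangle}{2T}.$$
The vector $y=(y_t)$ is independent of all the $b^a$.

**Separation.** For $a\ne a'$, the product $V_t=b_t^ab_t^{a'}$ flips independently at each step with some probability $p\ge2/(dN)\ge2T^{-1/4}$. The martingale differences $V_{t+1}-(1-2p)V_t$ are bounded by $2$. They sum to $V_{T+1}-V_1+2p\sum_{t\le T}V_t$. Azuma's inequality gives
$$P\Big(\sum_{t\le T}V_t>T/2\Big)\le e^{-p^2T/32}\le e^{-\sqrt T/8}.$$
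There are at most $N^{2d}$ pairs. For large $T$, with probability at least $1/2$, all of them satisfy $\|b^a-b^{a'}\|_2^2\ge T$.

On this event, Sudakov minoration gives $E_y\max_a\langle y,b^a\rangle\ge2x$, where $x=\frac{c_1}2\sqrt{Td\log N}$. By the bounded differences inequality, the maximum is at least $x$ with conditional probability at least $1-e^{-x^2/(2T)}\ge1/2$.

**The error of ERM.** Add one *safe* mechanism that copies the signals of an existing one and has constant loss $-1/2-x/(4T)$. With probability at least $1/4$, another mechanism beats it on the log by at least $x/(4T)>1/T$. Then $\mathrm{err}=x/(4T)$.

On $n$ triples, each $a_i$ matters only through which listed value of $j$ it equals, if any. The number of patterns is thus at most $(n+1)^d+1\le(3n)^d$. ∎

## C Proof of Theorem 3.3

This construction, like that of Theorem 3.7, uses the familiar gap between VC dimension and the depth of a search tree (Littlestone 1988).

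Choose an integer $w\ge1$ with $\rho_1=k^{-w/(w+1)}<\rho$, and fix $\rho_2\in(\rho_1,\rho)$. Let $d'=k^\alpha$ be the largest power of $k$ not exceeding $d$, and put
$$N=\Big\lfloor\frac{\min\{\log_kS,\ T/d\}}{4(w+1)}\Big\rfloor.$$
By taking $C_0$ large, we may assume that $T$ is large and $N=\Omega(T^{1/4})$.

**Construction.** Let $\mathcal H=\{0,\dots,k-1\}$. A user is a uniform digit $y\in\mathcal H$ together with an independent bit $z$. The probability $\eta=P(z=1)\le\rho_1^2$ is fixed below. A mechanism assigns a word $a_i\in\mathcal H^{2Nw}$ to each address $i\in\mathcal H^\alpha$.

The agents work through the schedule
$$\text{gate},\quad(\text{read},\text{gate})^\alpha,\quad(\text{read}^w,\text{test})^{2N}.$$
The last $2N$ groups are called *rounds*. A behavior records the position in the schedule and the digits read so far. The initial behavior, at the first gate, is called *idle*.

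- At a read, the signal is $y$, and the agents store it.
- At a gate, the signal is $z$.
- At a test, let $i$ be the first $\alpha$ stored digits. The signal is $1$ if the remaining stored digits form a prefix of $a_i$, and $0$ otherwise.

The agents return to idle if a gate or test signal differs from $1$, or if the schedule ends. The loss is $-1$ during the last $N$ rounds and $0$ elsewhere.

The number of behaviors is at most $k^{1+2\alpha+2N(w+1)}\le kd^2\sqrt S\le S$. Only the test signals depend on $a$. On $n$ triples, the pattern at address $i$ is determined by the longest listed word that is a prefix of $a_i$, if there is one. So there are at most $(n+1)^d$ patterns, and the dimension remains $d$ after one mechanism is added.

**Mixing.** Fix $a$, and let $\zeta\ge0$ be the number of steps until the agents are idle. They survive a (read, gate) pair with probability $\eta\le\rho_1^2$. They survive a complete round with conditional probability at most $k^{-w}=\rho_1^{w+1}$. Among $t$ consecutive steps after the first gate, all but at most $2w$ lie in complete pairs or rounds. Hence
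$$P_b(\zeta>t)\le\rho_1^{t-2w}.\tag{6}$$
The function $V(b)=E_b\rho_2^{-\zeta}$ therefore lies in $[1,V_*]$, where $V_*$ depends only on $k,\rho$. Fix $\eta=\min\{\rho_1^2,(\rho/\rho_2-1)/V_*\}$. Away from idle, $P_aV=\rho_2V$. At idle, $V=1$ and $P_aV\le1+\eta V_*\le\rho/\rho_2$.

Run two independent copies of the chain. Until both are idle at the same time, the expectation of $V(b_t)V(b'_t)$ contracts by a factor $\rho$ at each step. They fail to meet within $t$ steps with probability at most $V_*^2\rho^t$. This proves (1) for $C_0\ge V_*^2$.

To be in the last $N$ rounds, the agents must have avoided idle for $N(w+1)$ steps. So (6) also gives $\mathcal R(a)\ge-\rho_1^{N(w+1)-2w}\ge-1/T$.

**A mechanism fitted to the log.** We define $a$ while running through the users. The first time the rounds are entered with address $i$, declare all their tests passed, and let $a_i$ be the digits read during those rounds. Call this the *first visit* to $i$. Later visits use the stored word. The resulting path is exactly the replay of the mechanism so defined.

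Between first visits, the process evolves like the chain of any mechanism extending the words already stored. Suppose some address is still unvisited. By (6), within $t_0=O(1)$ steps the process becomes idle or begins a first visit, with conditional probability at least $1/2$. From idle, it begins a first visit $2\alpha+1$ steps later with probability at least $\eta^{\alpha+1}k^{-\alpha}$.

The expected total time spent waiting for the $d'$ first visits is therefore at most
$$2d'(t_0+2\alpha+1)\eta^{-\alpha-1}k^\alpha\le(2d)^{O(1)}\le T/4,$$
provided $C_0$ is large. The visits themselves take $2d'N(w+1)\le T/2$ steps. By Markov's inequality, all of them finish by time $T$ with probability at least $1/2$. In that case
$$\mathcal R_T(a)\le-\epsilon,\qquad\epsilon=\frac{d'N(w+1)}T=\Omega\big(\min\{1,d\log S/T\}\big).$$

Add a safe mechanism that copies the signals of an existing one and has constant loss $-\epsilon/2$. Since $\epsilon\ge4/T$, ERM rejects it on this event, and $\mathrm{err}\ge\epsilon/2-1/T\ge\epsilon/4$. ∎

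## D Remaining Proofs

**Proof of Corollary 3.5.** Let $P_a'$ be the true kernel and $\pi'$ the stationary law defining $\mathcal R^*(a)$. By (2),
$$\mathcal R^*(a)-\mathcal R(a)=\pi'(v_a-P_av_a)=\pi'(P'_a-P_a)v_a.$$
Its absolute value is at most $\tau\|M-M^*\|_\infty$. Apply this to $\hat a$ and to each competitor. ∎

**Proof of Corollary 3.6.** As a function of $a(q)$, the loss is constant below $b^{(3)}$ and above $b^{(1)}$, and affine on each of the two intervals between. For each triple $(b,u,z)$, the signal and $\mathbf 1\{L\ge z\}$ are therefore determined by three-way comparisons of $a(q)$ with at most five numbers.

Pick one mechanism for each pattern. On this finite set, each three-way comparison can be replaced by two comparisons of the form $a(q)\ge z'$. Sauer's lemma bounds the number of patterns by $(10n+1)^D\le(3n)^{3D}$. ∎

**Proof of Theorem 3.7.** Every bid resets with probability at least $1/2$, which gives $(1,\frac12)$-mixing.

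Write $a=0.a_1a_2\ldots$ in binary, with infinitely many ones. From the initial bid onward, the search interval contains $a$. At depth $j$, the ad is shown exactly when $a_{j+1}=0$. Below the maximal depth, the search continues exactly when $u=a_{j+1}$. The stationary probability of depth $j$ is thus $2^{-j-1}/(1-2^{-T})$. So the ad is shown with probability $1-a+O(2^{-T})$, which gives the revenue formula.

Let $\phi(a)$ be the fraction of replay steps at which the ad is shown. The replay revenue is $a\phi(a)$.

*Some price near $1$ earns about $1/2$ on the log.* Fix $j$, and let $t$ be the start of the first run of $j$ ones in the log. Then $t=O_P(1)$. Take $a=0.u_tu_{t+1}\ldots u_T111\ldots$, so that $a\ge1-2^{-j}$. Before time $t$ the depth stays below $j$ and every zero causes a reset, so the depth at time $t$ is zero. From then on the log matches the digits of $a$, and the ad is shown exactly when the user's bit is zero. Since $j$ is arbitrary,
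$$\sup_aa\phi(a)\ge\tfrac12-o_P(1).\tag{7}$$

*No other price does as well.* Let $j_t$ be the depth at time $t$, and put $\xi_t=u_t-a_{j_t+1}$. The indicator that the ad is shown equals $1-u_t+\xi_t$. The variable $\xi_t$ vanishes except at resets, and its stationary mean is $\frac12-a+O(2^{-T})$.

Cut the log into blocks of a fixed length $m$. For a block, start a search at depth zero at any position in it and sum $\xi$ to the end of the block. Let $Y$ be the largest such sum, counting the empty sum. Splitting at the first reset shows that the replay's sum of $\xi_t$ over the block is at most $1+Y$.

Apply the Poisson equation to $\xi$ as in (2), then Azuma's inequality and a union bound over the starting positions. This gives
$$EY\le m\max\{0,\tfrac12-a\}+O(\sqrt{m\log m}),$$
with an absolute constant. The variable $Y$ depends only on the block's users and the first $m$ digits of $a$. Apply the law of large numbers to each of the $2^m$ prefixes, and then let $m$ grow. Uniformly in $a$,
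$$\phi(a)\le\max\{\tfrac12,1-a\}+o_P(1).$$
Hence $a\phi(a)\le\max\{a/2,1/4\}+o_P(1)$, uniformly in $a$. Together with (7), this forces $\hat a\to1$ in probability. ∎
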